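# Half a Bit per Threshold: The Number of Optimal Multicast Scheduling Policies in Cache-Enabled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal multicast scheduling of $M$ request queues over uniform channels is known to have a switch structure. We ask how many policies with this structure are ever optimal. Fix $M\ge2$, let requests be i.i.d. over time, and consider the states in which each queue holds between $1$ and $n$ requests. A switch policy on these states has $Mn^{M-1}$ thresholds. Assume that, for each content, one slot's arrivals fit into a queue of length $n$ with probability at least a fixed $\delta>0$. We prove that, as the arrival laws, costs and buffers vary, the monotone concave solutions of the Bellman equation give $2^{(M/2+o(1))n^{M-1}}$ different policies on these states. The switch structure alone allows at least $2^{(M-o(1))n^{M-1}}$.

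The lower bound comes from a construction. Every rule for breaking ties in longest-queue-first is the only optimal behavior, on these states, of some network with independent arrivals, no service costs and no overflow. The construction also shows that, for $M\ge3$, a switch curve can follow any finite integer sequence, up to an additive constant, along an arithmetic progression of states. For two contents we show that the assumption on overflow cannot be dropped.

## I. Introduction

A base station that multicasts a content satisfies all pending requests for it at once. Choosing the content in each slot is a Markov decision process (MDP) with one queue per content. The usual way to simplify such an MDP is to prove structural properties that exclude most policies.

Zhou, Cui and Tao [1] did this for cache-enabled networks. For uniform channels they proved a *switch structure*: if it is optimal to serve a content, this remains so when its queue grows. For two contents with buffers $N_1,N_2$, they showed that the switch curve is monotone, which leaves $\binom{N_1+N_2+2}{N_1+1}$ candidate policies [1, Proposition 1]. They also proposed a suboptimal policy based on a separable value function. Earlier work treats a broadcast server with two queues [2] and shows that longest-queue-first (LQF) is optimal for symmetric queues [3]. A switch-type theorem for heterogeneous networks appears in [4], and the underlying method is surveyed in [5].

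These results give necessary conditions for optimality, but do not show how much further the set of candidates can be reduced. We know of no improvement of the count in [1], no extension to $M\ge3$, and no lower bound. Converse theorems exist elsewhere. Boldrin and Montrucchio [6] realize arbitrary smooth maps as optimal policies, but they choose the reward function freely. For a different queueing model, [7] gives a three-queue instance in which no index policy is optimal.

A sharp count faces two difficulties.

- **Upper bound.** With arbitrary costs and arrivals, the slopes of the value function have no uniform bound, so its concavity does not immediately restrict the policy. States at which three actions are almost equally good could also change the leading constant.
- **Construction.** A switch curve depends on $M-1$ variables. With independent arrivals, only $M$ one-dimensional distributions are available to shape it.

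We show that, for every fixed $M$, optimal policies carry half a bit of information per threshold, provided overflow is not almost certain (Theorem 3). For two contents and an $n\times n$ box of states, this improves the count $\binom{2n}{n}=4^{n-o(n)}$ from [1] to $2^{n+o(n)}$, which is best possible. We then show that the monotonicity of switch curves fails arbitrarily badly for three or more contents (Theorem 4). We also bound from below the dimension of any linear value-function approximation that always recovers the optimal policy (Corollary 1).

The proofs borrow three tools: piecewise linear approximation of concave functions, as in metric entropy estimates [8]; Prouhet's sign patterns [9]; and the Gowers–Long bound [10] for a problem of Loh [11]. Table I lists the notation.

| Symbol | Meaning |
|---|---|
| $[n]$, $B_n$ | $\{1,\dots,n\}$ and the box $[n]^M$ |
| $\lvert x\rvert$, $e_m$ | sum of the coordinates of $x$; $m$-th unit vector |
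| $Q^u$ | $Q$ with coordinate $u$ set to zero |
| $V$, $W$ | value functions before and after service |
| $J(Q,u)$ | $c_u+W(Q^u)$ |
| $\partial_n$ | $\{x\in\{0,\dots,n\}^M:\min_m x_m=0\}$ |

*Table I: Notation.*

## II. Network Model

We use the uniform-channel model of [1]. Content $m\in[M]$ has a request queue with finite buffer $N_m$. It also has a service cost $c_m\ge0$, which combines its weighted power and fetching costs.

In state $Q$, the base station chooses a content $u$ and pays $|Q|+c_u$. The next state is $(Q^u+A)\wedge N$, where $\wedge$ is the coordinatewise minimum. The arrival vectors $A$ are bounded and i.i.d. over slots. Our upper bound allows their coordinates to be dependent. In all our constructions the coordinates are independent, as in [1].

**Definition 1 (Admissible Network).** For $\delta\in(0,1]$, a network is *$(n,\delta)$-admissible* if $\Pr[n+A_m\le N_m]\ge\delta$ for every $m$.

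Any bounded arrival law is admissible with $\delta=1$ once the buffers are large enough.

## III. Problem Formulation and Optimality Equation

### A. Optimality Equation

The objective is the long-run average cost. Its Bellman equation is
$$\theta+V(Q)=|Q\wedge N|+\min_uJ(Q,u),\tag{1}$$
where
$$J(Q,u)=c_u+W(Q^u),\qquad W(x)=\mathbb E\,V(x+A).$$
Here $V$ is extended to $\mathbb Z_+^M$ by $V(Q)=V(Q\wedge N)$. An action is *greedy* if it attains the minimum.

A solution is *regular* if $V$ is nondecreasing and concave in each coordinate. Value iteration preserves these properties, so any limit of relative value iteration from zero, the method of [1], is regular.

**Lemma 1 (Regular Solutions).** Every network has a regular solution. For any regular solution, $W$ is nondecreasing and concave in each coordinate, and
$$W(x+e_m)-W(x)\ge\Pr[x_m+A_m<N_m].\tag{2}$$

*Proof:* Appendix A.

By an *optimal policy* we mean a policy that is greedy for some regular solution, with ties broken arbitrarily. Average cost alone would not determine the actions at transient states. The next lemma removes this ambiguity in our main construction.

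**Lemma 2 (Uniqueness).** Suppose that $c=0$ and $\Pr[A=0]>0$.

1. The solution $V$ is unique up to an additive constant. Normalized by $V(0)=0$, it is continuous in the arrival law within this class.
2. A stationary policy with average cost $\theta$ from every initial state has one recurrent class. This class contains $0$, and the policy is greedy on it.
3. If the $A_m$ are i.i.d. and the buffers are equal, then $W$ is symmetric and the greedy actions are exactly the longest queues.

*Proof:* Appendix B. Part 3 is a form of the LQF result in [3].

### B. Problem Formulation

**Problem 1 (Number of Optimal Policies).** Determine the number $\Pi_{M,\delta}(n)$ of distinct restrictions to $B_n$ of optimal policies of $(n,\delta)$-admissible networks with $M$ contents.

A policy $\mu$ on $B_n$ has the switch structure if $\mu(Q)=u$ implies $\mu(Q+e_u)=u$ whenever $Q+e_u\in B_n$. It is then described by one threshold on each of the $Mn^{M-1}$ axis-parallel lines. The following count is our benchmark.

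**Proposition 1 (Number of Switch Policies).** For fixed $M\ge2$, at least $2^{(M-o(1))n^{M-1}}$ policies on $B_n$ have the switch structure.

*Proof:* Appendix C.

## IV. Upper Bound on the Number of Optimal Policies

We first show that every network has a content whose marginal cost is bounded in terms of $M$ alone.

**Lemma 3 (A Content with Bounded Marginal Cost).** For every network and every regular solution, there is a content $w$ such that $W(x+e_w)-W(x)\le80M^2$ for all $x$.

*Proof:* Appendix D.

One such direction suffices to describe all comparisons between actions cheaply, except for near ties. In this section, implied constants depend only on $M$ and $\delta$.

**Lemma 4 (Candidate Sets).** There is a family of $2^{O(n^{M-4/3}\log n)}$ maps $\Gamma$ from $B_n$ to subsets of $[M]$ with the following property. For every regular solution of an $(n,\delta)$-admissible network, some $\Gamma$ in the family satisfies, for all $Q\in B_n$:

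1. $\Gamma(Q)$ contains every greedy action;
2. every $u\in\Gamma(Q)$ has $J(Q,u)<\min_vJ(Q,v)+\delta/2$.

*Proof:* Appendix E.

A two-way near tie costs one bit and uses up two thresholds. A three-way near tie would give $(\log_23)/3>1/2$ bits per threshold. However, such states form 2-increasing sequences and are therefore rare.

**Theorem 1 (Upper Bound).** There is an absolute constant $\gamma\in(0,1)$ such that, for fixed $M\ge2$ and $\delta\in(0,1]$,
$$\log_2\Pi_{M,\delta}(n)\le\tfrac M2n^{M-1}+O(n^{M-1-\gamma}).$$

*Proof:* Appendix F.

## V. A Matching Construction

### A. Prescribing the Value Function

We begin with a static statement. Independent random variables can add an arbitrary small pattern to an expected maximum.

**Lemma 5 (Prescribed Expected Maximum).** For every $\phi:\partial_n\to[0,1]$ there are an integer $b$, a number $s>0$, and laws $r_1,\dots,r_M$ on $\{0,\dots,b\}$, each with mean $b/2$, such that
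$$\mathbb E\max_m(x_m+a_m)=\mathbb E\max_m(x_m+a^0_m)+s\phi(x),\qquad x\in\partial_n.$$
Here the $a_m\sim r_m$ are independent, and the $a_m^0$ are independent and uniform on $\{0,\dots,b\}$.

*Proof:* Appendix G.

We use these laws for rare small batches of requests. All other batches are drawn from one very wide distribution. To leading order, the differences between the laws $r_m$ then matter only when all $M$ contents receive small batches together. In that event they act through the expected maximum.

**Proposition 2 (Prescribed Value Function).** Let $\phi:\partial_n\to[0,1]$ and $\zeta\in(0,1)$. There are independent bounded arrivals with equal means, each giving positive probability to $0,\dots,n$, with the following property. For $c=0$ and every sufficiently large common buffer size, there are $\kappa\ge1$ and $\lambda\in(0,\zeta)$ such that:

1. started in $\{0,\dots,n\}^M$, an optimal policy always serves a longest queue and never loses a request;
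2. $\big|W(x)-W(0)-\kappa|x|\big|\le\zeta$ for $x\in\{0,\dots,n\}^M$;
3. whenever $x,x'\in\partial_n$ are permutations of each other,
$$\big|W(x)-W(x')+\lambda(\phi(x)-\phi(x'))\big|\le\zeta\lambda.$$

*Proof:* Appendix H.

### B. Every Tie-Breaking Rule Is Optimal

**Theorem 2 (Universality of Tie-Breaking).** Let $M\ge2$, and let $\mu$ select a longest queue at every state of $B_n$. There are independent bounded arrivals with equal means such that, for $c=0$ and every sufficiently large common buffer size:

1. $\mu(Q)$ is the only greedy action at each $Q\in B_n$;
2. every stationary policy that minimizes average cost from all initial states agrees with $\mu$ on $B_n$, and all of $B_n$ is recurrent under it;
3. starting from $B_n$, an optimal policy never loses a request.

*Proof:* Appendix I.

The number of states in $B_n$ with exactly two longest queues is
$$t_M(n)=\binom M2\sum_{q=1}^n(q-1)^{M-2}=\tfrac M2n^{M-1}-O(n^{M-2}),$$
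where $0^0=1$. Theorem 2 gives $\Pi_{M,\delta}(n)\ge2^{t_M(n)}$. Together with Theorem 1, this solves Problem 1 to first order in the exponent.

**Theorem 3 (Half a Bit per Threshold).** For fixed $M\ge2$ and $\delta\in(0,1]$,
$$\log_2\Pi_{M,\delta}(n)=\tfrac M2n^{M-1}+O(n^{M-1-\gamma}).$$

**Remark 1.** Theorems 2 and 3 concern exact optimality. The constructed arrival laws have very large supports, and the advantage of the preferred action is small. Small advantages are unavoidable: by Lemma 4, a policy that is within $\delta/2$ of greedy throughout $B_n$ can be described with $o(n^{M-1})$ bits.

## VI. Limits of Further Improvement

### A. Switch Curves with Three or More Contents

As in [1], let $s_1(Q_2,\dots,Q_M)$ be the least $Q_1$ at which action $1$ is greedy. For $M=2$ this function is nondecreasing [1, Lemma 4]. One more content destroys the property.

**Theorem 4 (Arbitrary Switch Curves).** Let $M\ge3$. Let $f$ be any integer-valued function on the pairs $(y,z)\in[n]\times[n]^{M-2}$ with $\max_mz_m<y$. There are a positive integer $\Lambda$ and a network with $c=0$, independent bounded arrivals and a unique normalized solution of (1), such that
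$$s_1(\Lambda y,\Lambda z)=\Lambda y+f(y,z)\quad\text{for all these pairs.}$$

*Proof:* Appendix J.

In particular, with $Q_2$ fixed, the threshold can rise and fall with $Q_3$ any number of times and by any amounts.

### B. Value-Function Approximation

**Corollary 1 (Dimension of an Exact Approximation).** Let $\mathcal V$ be a linear space of functions on $\{0,\dots,n\}^M$. Suppose that, for each network of Theorem 2, some $\hat W\in\mathcal V$ reproduces the optimal policy on $B_n$ through $\arg\min_u\hat W(Q^u)$, with ties going to the lowest index. Then $\dim\mathcal V\ge t_M(n)$.

*Proof:* For each state $Q$ with exactly two longest queues $u<v$, put $\ell_Q(\hat W)=\hat W(Q^u)-\hat W(Q^v)$. By Theorem 2, every assignment of the conditions $\ell_Q>0$ and $\ell_Q\le0$ to these states is met by some $\hat W\in\mathcal V$.

Suppose that $\sum_Q\alpha_Q\ell_Q=0$ on $\mathcal V$ with some $\alpha_Q>0$. Choosing $\ell_Q>0$ exactly where $\alpha_Q>0$ makes the sum positive, a contradiction. Hence the $\ell_Q$ are linearly independent. ∎

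Sums of functions of at most $M-2$ queues each form a space of dimension $O(n^{M-2})$. Thus, for $M\ge3$ and large $n$, some network of Theorem 2 has an optimal policy that no such sum reproduces. This includes the separable approximation of [1], for every choice of base policy.

### C. The Role of Overflow

Without admissibility, the count in [1] is exact.

**Proposition 3 (Two Contents with Overflow).** For any $N_1,N_2\ge1$, each of the $\binom{N_1+N_2+2}{N_1+1}$ policies with a monotone switch curve is the only optimal policy for some independent arrivals and nonnegative costs.

*Proof:* Appendix K.

## VII. Conclusion

For uniform channels and i.i.d. requests, and with overflow probabilities bounded away from one, optimal multicast policies carry half a bit per threshold. The switch structure allows at least twice that. No structural theorem valid for all these networks can lower the constant, because every tie-breaking rule for LQF is optimal somewhere. We have not determined the count for restricted families such as Poisson arrivals, or for nonuniform channels.

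## Appendix A: Proof of Lemma 1

Truncation, expectation and minimization preserve coordinatewise monotonicity and concavity. Hence the $\beta$-discounted value function $V_\beta$ has both properties.

Suppose that $\Pr[A_m>0]>0$. Two systems that differ only in $Q_m$, and that use the same actions and arrivals, agree once $N_m$ requests for $m$ have arrived. This takes bounded expected time. Queues with no arrivals can be emptied permanently within $M$ slots. Therefore $V_\beta-V_\beta(0)$ is bounded uniformly in $\beta$, and a subsequential limit as $\beta\uparrow1$ is a regular solution.

For a regular solution, $W$ inherits monotonicity and concavity. Equation (1) then gives $V(Q+e_m)\ge V(Q)+1$ when $Q_m<N_m$. Taking expectations proves (2). ∎

## Appendix B: Proof of Lemma 2

Let $V$ be regular. By (2), $W$ is strictly increasing within the buffers. A greedy action therefore serves a nonempty queue whenever there is one, and $M$ slots without arrivals lead to $0$. So every nonempty set of states that is closed under some choice of $V$-greedy actions contains $0$.

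Let $V'$ be another solution. Its constant is also the optimal cost $\theta$. Put $D=V'-V$, and write $P_\mu$ for the transition matrix of a policy $\mu$.

For a $V$-greedy $\mu$ we have $D\le P_\mu D$. The maximizers of $D$ thus form a closed set, which contains $0$.

For a $V'$-greedy $\mu'$ we have $D=P_{\mu'}D+g$, where $g(Q)=J(Q,\mu'(Q))-\min_uJ(Q,u)\ge0$ is computed from $V$. On the minimizers of $D$, $g$ vanishes and all successors are minimizers. This set also contains $0$, so $D$ is constant.

Normalize $V(0)=0$ and let $p=\Pr[A=0]$. Serving $1,\dots,M$ in turn gives $\max V\le M|N|+(1-p^M)\max V$. Solutions are therefore locally bounded as functions of the arrival law. Their limits solve (1), so uniqueness gives continuity.

For part 2, the average cost on a recurrent class equals $\theta$ plus the stationary mean of the slack $g$ of the policy. Thus $g=0$ on the class, and the class contains $0$.

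For part 3, uniqueness makes $W$ symmetric. If $Q_u\ge Q_v$, then $Q^v$ dominates a permutation of $Q^u$, strictly when $Q_u>Q_v$. ∎

## Appendix C: Proof of Proposition 1

Let $k=\lfloor\sqrt n\rfloor$, and call $\lceil Q_m/k\rceil$ the level of queue $m$. Suppose that exactly two queues have the top level $l$, and that $l\le n/k$. In that case use any of the $\binom{2k}k$ two-content switch policies on the corresponding $k\times k$ square. Make this choice separately for each pair, each $l$, and each value of the other coordinates. Elsewhere use LQF with ties going to the lowest index.

Increasing the served queue either preserves its level or makes it the unique longest queue. In both cases it is still served. The base-two logarithm of the number of these policies is
$$\binom M2\sum_{l\le n/k}((l-1)k)^{M-2}\log_2\binom{2k}k=(M-o(1))n^{M-1}.\qquad∎$$

## Appendix D: Proof of Lemma 3

Put $\sigma_m(x)=W(x+e_m)-W(x)$ and $L_m=\max_x\sigma_m(x)$. Let $Y_m$ be the number of requests for $m$ in a block of $M$ slots. Let $q_m\ge0$ be the least integer with $\Pr[Y_m>q_m]\le1/(4M)$. Then $\Pr[Y_m\ge q_m]>1/(4M)$.

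Choose $w$ to maximize $L_mq_m-c_m$, and choose $X_0$ with $\sigma_w(X_0)=L_w$. Since (1) holds on all of $\mathbb Z_+^M$, we may run the untruncated process
$$Q_t=X_{t-1}+A_t,\qquad X_t=Q_t^{u_t}.$$
Here $u_t$ is greedy, and equals $w$ whenever $w$ is greedy.

If $u$ is greedy at $Q$, using it also at $Q+e_w$ gives
$$V(Q+e_w)-V(Q)\le1+\mathbf 1(u\ne w)\sigma_w(Q^u).$$
Let $Z_t=\sigma_w(X_t)$ until $w$ is first served, and $Z_t=0$ from then on. The inequality shows that $Z_t+t$ is a submartingale.

Set $T=M(16M+1)$, and let $p$ be the probability that $Z_t\le L_w/2$ for some $t\le T$. Stopping at the first such time, or at $T$, gives $L_w\le T+(1-p/2)L_w$. Hence $L_w\le2T/p$.

Divide the $T$ slots into two groups of $8M$ blocks and one last block. With probability at least $1-2e^{-2}-1/4>0.47$, each group has a block with $Y_w\ge q_w$, and the last block has $Y_m\le q_m$ for all $m$.

Suppose that this happens and $w$ is never served. Some $v\ne w$ is then served twice in the last block. At its second service, the state $Q$ has $Q_v\le q_v$ and $Q_w\ge2q_w$. Let $y$ be $Q$ with both coordinates set to zero. Concavity and the definition of $L_v$ give
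$$W(Q^v)-W(y)\ge2q_w\sigma_w(Q^v),\qquad W(Q^w)-W(y)\le L_vq_v.$$
Since $w$ is not greedy, $J(Q,v)<J(Q,w)$. Therefore
$$2q_w\sigma_w(Q^v)-c_w<L_vq_v-c_v\le L_wq_w-c_w.$$
This forces $q_w>0$ and $\sigma_w(Q^v)<L_w/2$. Thus $p>0.47$, and $L_w\le34M^2/0.47<80M^2$. ∎

## Appendix E: Proof of Lemma 4

Put $C=80M^2$ and $\eta=\delta/16$.

**Approximating one sequence.** Let $f$ be nondecreasing and concave on a subinterval of $[n]$, with values in $[-1,Cn+1]$. We claim that $f$ can be described within $\eta$ by $O(n^{2/3}\log n)$ bits.

Take its first $\lceil n^{2/3}\rceil$ points as knots. All later increments are $O(n^{1/3})$. The rest of the interval can therefore be cut into $O(n^{2/3})$ pieces of length at most $n^{1/3}$, on each of which the increments vary by at most $\eta n^{-1/3}/2$. Add their endpoints as knots. Linear interpolation has error at most $\eta/2$, and we round each knot value within $\eta/2$. This proves the claim.

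**Comparing actions.** Record the content $w$ of Lemma 3. For each $u\ne v$ and $Q\in B_n$, we specify a bit $\beta_{uv}(Q)$ such that
$$J(Q,u)\le J(Q,v)\ \Longrightarrow\ \beta_{uv}(Q)=1\ \Longrightarrow\ J(Q,u)\le J(Q,v)+4\eta.$$
Given approximations $\tilde J$ within $\eta$, it suffices to test whether $\tilde J(Q,u)\le\tilde J(Q,v)+2\eta$.

*Pairs that avoid $w$.* For $u\ne w$, fix all coordinates except $u$ and $w$. Then $J(Q,u)$ is a real base value plus a nondecreasing concave function of $Q_w$ with values in $[0,Cn]$. Approximate these $(M-1)n^{M-2}$ functions, using $O(n^{M-4/3}\log n)$ bits in total.

Given these approximations, the tests are $h\le M^2n^M$ affine inequalities in the $d=(M-1)n^{M-2}$ base values. An arrangement of $h$ hyperplanes in $\mathbb R^d$ has at most $(2h+1)^d$ faces. So the outcomes need only $O(n^{M-2}\log n)$ further bits.

*Pairs $\{w,v\}$.* Fix the other $M-2$ coordinates. The function $J(Q,v)$ depends only on $Q_w$, and lies in $[a,a+Cn]$ for some $a$. The function $J(Q,w)$ depends only on $Q_v$, and is nondecreasing and concave.

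Record where $J(Q,w)-a$ is below, inside and above $[-1,Cn+1]$. Outside this range the comparison is known exactly. Inside it, approximate both functions minus $a$. The total is again $O(n^{M-4/3}\log n)$ bits.

Finally, let $\Gamma(Q)=\{u:\beta_{uv}(Q)=1\text{ for all }v\ne u\}$. Both properties hold because $4\eta<\delta/2$. ∎

## Appendix F: Proof of Theorem 1

A sequence of triples is *2-increasing* if each term is strictly smaller than every later term in at least two coordinates. Gowers and Long [10, Theorem 1.13] proved that, for an absolute $\gamma_0>0$, such a sequence in $[n]^3$ has length at most $n^{2-\gamma_0}$.

Fix a map $\Gamma$ that satisfies Lemma 4 for some network. It suffices to bound $\prod_Q|\Gamma(Q)|$. On $B_n$, the function $J(Q,u)$ is independent of $Q_u$. By (2), it increases by at least $\delta$ with each unit of any other coordinate.

**Two candidates.** Let $u\in\Gamma(Q)$ and $Q'=Q+ke_u\in B_n$ with $k\ge1$. For $v\ne u$,
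$$J(Q',v)\ge J(Q,v)+\delta>J(Q',u)+\delta/2,$$
so $\Gamma(Q')=\{u\}$. Each line in direction $u$ therefore contains at most one state with $u\in\Gamma(Q)$ and $|\Gamma(Q)|\ge2$. There are $Mn^{M-1}$ lines, so at most $\frac M2n^{M-1}$ states have $|\Gamma(Q)|=2$.

**Three or more candidates.** Fix three contents $a,b,c$ and all the other coordinates. Let $\mathcal T$ be the set of these states with $\{a,b,c\}\subseteq\Gamma(Q)$. Write $j(Q)=\min_uJ(Q,u)$.

Suppose that distinct $Q,Q'\in\mathcal T$ satisfy $Q'\ge Q$ in two of the three coordinates, say $b$ and $c$. They do not lie on one line in direction $a$, so one of these inequalities is strict. Hence
$$j(Q')>J(Q',a)-\delta/2\ge J(Q,a)+\delta/2>j(Q).$$
List $\mathcal T$ in nondecreasing order of $j$. An earlier term cannot be at least as large as a later term in two coordinates, so the list is 2-increasing. Thus at most $\binom M3n^{M-1-\gamma_0}$ states have $|\Gamma(Q)|\ge3$.

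Summing over the family of Lemma 4 gives
$$\log_2\Pi_{M,\delta}(n)\le\tfrac M2n^{M-1}+O(n^{M-1-\gamma_0})+O(n^{M-4/3}\log n).$$
Take $\gamma=\min\{\gamma_0,1/4\}$. ∎

## Appendix G: Proof of Lemma 5

Let $\omega$ range over the binary arrays with $M-1$ rows and $M$ columns. There are $k=2^{M(M-1)}$ of them. Define signs
$$\chi_m(\omega)=(-1)^{\sum_i\omega_{mi}}\quad(m<M),\qquad\chi_M=\prod_{m<M}\chi_m.$$
The product of all $M$ signs is $1$. If $S$ is a nonempty proper subset of $[M]$, then $\prod_{m\in S}\chi_m$ is the parity sign of at least $M$ entries of $\omega$. A monomial of degree below $M$ omits one of those entries. Therefore
$$\sum_\omega P(\omega)\prod_{m\in S}\chi_m(\omega)=0\quad\text{for every polynomial }P\text{ of degree below }M.\tag{3}$$

Number the points $y\in\partial_n$ by $i(y)=0,\dots,|\partial_n|-1$. Let $\operatorname{bin}(\omega)$ be the integer whose binary digits are the entries of $\omega$. Put
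$$\ell=2n+1,\qquad b=\ell(k|\partial_n|+1),\qquad t_y(\omega)=\ell\big(k\,i(y)+\operatorname{bin}(\omega)+1\big).$$
The $t_y(\omega)$ are distinct multiples of $\ell$ in $[\ell,b-\ell]$, and each $t_y$ is affine in $\omega$.

Let $F$ be the distribution function of the uniform law on $\{0,\dots,b\}$. Define
$$G_m(t_y(\omega)-y_m)=\frac{\chi_m(\omega)}{b+1}\times\begin{cases}1,&m<M,\\-\phi(y),&m=M,\end{cases}$$
and let $G_m$ vanish elsewhere. Its nonzero values occur at nonadjacent points and have magnitude at most $1/(b+1)$. So $F+G_m$ is the distribution function of a law $r_m$. By (3), $\sum_tG_m(t)=0$, so $r_m$ has mean $b/2$.

By the tail-sum formula, the difference between the two expected maxima is
$$-\sum_{S\ne\emptyset}\ \sum_{t\ge0}\ \prod_{m\in S}G_m(t-x_m)\prod_{m\notin S}F(t-x_m).$$
Since $\ell>2n$, a nonzero term uses a single pair $(y,\omega)$ for all $m\in S$. Moreover $t=t_y(\omega)+d$, where $x_m-y_m=d$ for every $m\in S$.

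All arguments of $F$ then lie in $[0,b]$, where $F$ is affine. For fixed $y$ and proper $S$, the sum over $\omega$ vanishes by (3). For $S=[M]$, the vector $x-y$ is constant. Both vectors have minimum zero, so $y=x$. The remaining contribution is $k(b+1)^{-M}\phi(x)$, and we take $s=k(b+1)^{-M}$. ∎

## Appendix H: Proof of Proposition 2

Take $b,s,r_m$ from Lemma 5. Let $\varepsilon\le1/2$, let $R>n+b$ be even, and let the common buffer size be at least $(M^2+M)R$. Independently for each content and slot, the batch is:

- *small*, with law $r_m$, with probability $\varepsilon$;
- *wide*, uniform on $\{0,\dots,R-1\}$, otherwise.

The *reference network* is the same, except that small batches are uniform on $\{0,\dots,b\}$. Its quantities carry a superscript $0$. Lemma 2 applies to both networks. In the reference network, $W^0$ is symmetric and every LQF action is greedy.

Constants $C$ and $O(\cdot)$ depend only on $M,n,b$. They do not depend on $\varepsilon$, $R$ or the buffer size. In each slot we place the arrivals before the service.

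### Step 1: LQF stays bounded and forgets its initial state

Let $\Omega=\{x:|x|\le M^2R\}$. If $x\in\Omega$, then $|x+A|<(M^2+M)R$, so nothing overflows. An LQF service removes at least a fraction $1/M$ of the requests, and so returns the state to $\Omega$.

Put $\rho=1/(8M^2)$, choose $k_1$ with $(1-1/M)^{k_1}\le\rho$, and let $k_0=k_1+M$. Consider the following event in a window of $k_0$ slots. All batches are wide. For each $j\in[M]$, content $j$ receives at least $R/2$ requests in slot $k_1+j$. Every other batch is at most $\rho R$. This event has probability at least $p_0=(\rho/2)^{Mk_0}$.

On this event, an LQF trajectory from $\Omega$ holds at most $2\rho M^2R$ requests after $k_1$ slots. Afterwards, the requests outside the $M$ distinguished batches total at most $3\rho M^2R<R/2$. So the trajectory serves $1,\dots,M$ in order, and its final state does not depend on its initial state.

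Consequently, within $t$ slots every queue is served, and two trajectories with the same arrivals and the same LQF policy merge, except with probability at most
$$\pi_t=(1-p_0)^{\lfloor t/k_0\rfloor}.$$

### Step 2: Linearizing the reference value

Fix an LQF rule, and consider states with $|Q|\le(M^2+M)R$. Let $\tau_m(Q)$ be the number of slots, up to and including the first service of $m$, in the reference network started at $Q$. Then $\Pr[\tau_m>t+1]\le\pi_t$.

Start a second system at $Q'$ and copy the actions of the first, with the same arrivals. Until $m$ is served, its queue exceeds that of the first system by at most $Q_m'-Q_m$. After all queues have been served, the systems agree. Applying (1) up to that time, and then exchanging $Q$ and $Q'$, gives
$$\langle Q'-Q,\mathbb E\tau(Q')\rangle\le V^0(Q')-V^0(Q)\le\langle Q'-Q,\mathbb E\tau(Q)\rangle.$$
In particular, $V^0$ is $C$-Lipschitz on these states, and
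$$\big|V^0(Q')-V^0(Q)-\langle Q'-Q,\mathbb E\tau(Q)\rangle\big|\le\|Q'-Q\|_\infty\,\mathbb E\|\tau(Q')-\tau(Q)\|_1.\tag{4}$$

### Step 3: The optimal policy is LQF

For $x\in\Omega$, define
$$H(x)=W(x)-W^0(x),\qquad\Delta(x)=\mathbb EV^0(x+A)-\mathbb EV^0(x+A^0).$$
Couple the batch types and the wide batches. The Lipschitz bound gives $|\Delta|\le C\varepsilon$. Let $\operatorname{osc}H=\max_\Omega H-\min_\Omega H$.

Suppose that $\operatorname{osc}H<1$. Consider a state $Q$ reachable from $\Omega$ by one arrival vector. Let $u$ be a longest queue, and let $Q_v<Q_u$. Obtain $y\in\Omega$ from $Q^u$ by swapping coordinates $u$ and $v$. Then $Q^v\ge y+e_u$, so (2) and the symmetry of $W^0$ give
$$W(Q^v)\ge W(y)+1>W(Q^u).$$
Thus all greedy actions at these states are LQF actions, and are greedy in both networks.

Let $X_t$ be the state after service $t$ under an optimal policy. Subtracting the two Bellman equations gives
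$$H(x)=\theta^0-\theta+\Delta(x)+\mathbb E_xH(X_1).$$
Iterating and using Step 1, we obtain for $x,x'\in\Omega$
$$H(x)-H(x')=\sum_{t\ge0}\big(\mathbb E_x\Delta(X_t)-\mathbb E_{x'}\Delta(X_t)\big),\tag{5}$$
where term $t$ has magnitude at most $C\varepsilon\pi_t$. Hence $\operatorname{osc}H\le C_1\varepsilon$ for a constant $C_1\ge1$.

For fixed $R$ and buffer size, $\operatorname{osc}H$ is continuous in $\varepsilon$ by Lemma 2, and vanishes at $\varepsilon=0$. We have shown that it never lies in $(C_1\varepsilon,1)$. Therefore, for every $\varepsilon\le1/(2C_1)$,
$$\operatorname{osc}H\le C_1\varepsilon,\tag{6}$$
and (5) holds. This proves part 1.

### Step 4: Only one event contributes at order $\varepsilon^M$

Choose $T=O(\log(1/\varepsilon))$ with $\pi_T\le\varepsilon^{M+1}$. The terms $t\ge T$ in (5) total $O(\varepsilon^{M+1})$.

Fix $x\in\{0,\dots,n\}^M$ and $0\le t<T$. Run the actual network from $x$ for $t$ slots. In slot $t+1$, let $S$ be the set of contents with small batches. Let $Q^*$ be $X_t$ plus the wide batches only. Adding the small batches under the two laws gives states $Q$ and $Q^0$, and
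$$\mathbb E_x\Delta(X_t)=\mathbb E[V^0(Q)-V^0(Q^0)].\tag{7}$$
Given $(Q^*,S)$, the states $Q$ and $Q^0$ have equal means. When we apply (4) around $Q^*$ to both, the linear terms therefore cancel.

To bound the errors, continue from $Q^*$ for $T$ more slots with reference arrivals. Call one of these $T+1$ decisions a *near tie* if the two longest queues differ by at most $n+b$. If there is no near tie, adding any vector in $[0,n+b]^M$ to $Q^*$ changes none of these decisions. Also $\mathbb E(\tau_m-T-1)^+=O(\varepsilon^{M+1})$. The error in (4) is thus at most
$$CT\Pr[\text{near tie}\mid Q^*]+O(\varepsilon^{M+1}),\tag{8}$$
and it is zero if $S=\emptyset$.

The whole trajectory uses at most $2T$ slots. Draw its $2MT$ potential wide batches in advance. Let $\mathcal G$ be the event that every nontrivial combination of them with coefficients in $\{0,\pm1\}$ has magnitude above $D=2n+(2T+1)b$. A union bound gives
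$$\Pr[\mathcal G^c]\le3^{2MT}(2D+1)/R.$$
Choose $R$ so large that this is at most $\varepsilon^{M+1}$.

Each queue is a sum of wide batches plus a remainder between $0$ and $n+2Tb$. On $\mathcal G$, the two queues in a near tie therefore contain no wide batch. They are the longest queues, so no queue contains one. In particular, all $M$ batches of that slot are small.

Assume $S\ne\emptyset$ and consider a near tie on $\mathcal G$. There are three cases.

- It occurs after slot $t+1$. Then $S$ supplies a further small batch.
- It occurs in slot $t+1$ and $t\ge1$. Then a queue not served in slot $t$ supplies a further small batch.
- It occurs in slot $1$. Then $t=0$ and $S=[M]$.

The first two cases require at least $M+1$ small batches, which has probability at most $(2MT\varepsilon)^{M+1}$. We evaluate the contribution of $\{t=0,\ S=[M]\}$ to (7) directly, and use (8) for the rest. This gives
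$$\mathbb E_x\Delta(X_t)=\mathbf 1(t=0)\,\varepsilon^M\big[\mathbb EV^0(x+a)-\mathbb EV^0(x+a^0)\big]+O(T^{M+2}\varepsilon^{M+1}),\tag{9}$$
with $a,a^0$ as in Lemma 5.

### Step 5: The leading term

For $y\in\{0,\dots,n+b\}^M$, apply (4) to $A^0$ and $y+A^0$. As in Step 4, a near tie on the trajectory from $A^0$ requires $\mathcal G^c$ or at least one small batch. It thus has probability $O(T\varepsilon)$. So $W^0(y)-W^0(0)$ is linear in $y$ up to $O(T^2\varepsilon)$.

Put $\kappa=W^0(e_1)-W^0(0)$, which lies in $[1,C]$ by (2) and Step 2. Symmetry gives
$$W^0(y)=W^0(0)+\kappa|y|+O(T^2\varepsilon).\tag{10}$$
By (1), on the same set,
$$V^0(y)=\text{const}+(1+\kappa)|y|-\kappa\max_my_m+O(T^2\varepsilon).$$
For $x\in\partial_n$, Lemma 5 now shows that the bracket in (9) equals $-\kappa s\phi(x)+O(T^2\varepsilon)$.

Set $\lambda=\kappa s\varepsilon^M$. Summing in (5) gives, for $x,x'\in\partial_n$,
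$$H(x)-H(x')=-\lambda(\phi(x)-\phi(x'))+O(T^{M+3}\varepsilon^{M+1}).$$
Choose $\varepsilon$ small enough, and then $R$ as in Step 4. Part 3 follows because $W^0$ is symmetric. Part 2 follows from (6) and (10). ∎

## Appendix I: Proof of Theorem 2

Call $Q\in B_n$ a *tie state* if its longest queue is not unique. Put $\phi(x)=1$ if $x=Q^{\mu(Q)}$ for some tie state $Q$, and $\phi(x)=0$ otherwise. Apply Proposition 2 with $\zeta=1/2$.

Only longest queues are greedy on $B_n$. Let $Q$ be a tie state, and let $v\ne\mu(Q)$ be another longest queue. The vector $Q^v$ determines $v$, its only zero coordinate. It also determines $Q_v$, which equals its maximum. Hence $Q^v$ arises from no other pair of a tie state and a longest queue, and $\phi(Q^v)=0$.

The vectors $Q^v$ and $Q^{\mu(Q)}$ are permutations of each other. Therefore
$$W(Q^{\mu(Q)})\le W(Q^v)-\lambda/2,$$
which proves part 1. Every state of $B_n$ is reachable from $0$ in one slot, so Lemma 2 gives part 2. Part 3 is contained in Proposition 2. ∎

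## Appendix J: Proof of Theorem 4

Let $F=1+\max|f|$. Apply Proposition 2 on $\partial_{n+2}$ with
$$\phi(0,y,z)=\frac12-\frac{f(y,z)-1/2}{2F}$$
on the given pairs, and $\phi=1/2$ elsewhere. We take $\zeta$ small compared with $1/F$.

Multiply all batches and buffers by $\Lambda=\lceil2F\kappa/\lambda\rceil\ge2F/\zeta$. The multiples of $\Lambda$ form a closed set of states. By Lemma 2, the new value function satisfies $W_\Lambda(\Lambda x)=\Lambda W(x)$ up to an additive constant. Part 3 of Proposition 2 gives
$$W_\Lambda(0,\Lambda y,\Lambda z)-W_\Lambda(\Lambda y,0,\Lambda z)=\kappa\big(f(y,z)-\tfrac12\big)+O(F\kappa\zeta),$$
with an absolute implied constant.

By part 2, the chords of $W_\Lambda$ between adjacent lattice points in $\Lambda\{0,\dots,n+2\}^M$ have slope within $2\zeta$ of $\kappa$. Fix the other coordinates at lattice values in this range. Since $y\ge2$, concavity bounds each increment in the first coordinate on $[\Lambda(y-1),\Lambda(y+1)]$ between the slopes of the two neighboring chords. These increments are therefore also within $2\zeta$ of $\kappa$.

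At $Q=(\Lambda y+i,\Lambda y,\Lambda z)$ with $|i|\le F$, it follows that
$$J(Q,2)-J(Q,1)=\kappa\big(i-f(y,z)+\tfrac12\big)+O(F\kappa\zeta).$$
For $m\ge3$, the condition $Q_m\le\Lambda(y-1)$ and part 2 give
$$J(Q,m)-J(Q,1)\ge\Lambda(\kappa-2\zeta)-F(\kappa+2\zeta)>0.$$
For small $\zeta$, action $1$ is thus strictly best at $i=f(y,z)$. Action $2$ is strictly better than action $1$ at $i=f(y,z)-1$, and by monotonicity at every smaller $Q_1$. ∎

## Appendix K: Proof of Proposition 3

A monotone policy corresponds to an interleaving of $\{0,\dots,N_1\}$ and $\{0,\dots,N_2\}$. That is, there are strictly increasing maps $i_1,i_2$ into the positive integers, with disjoint ranges, such that content $1$ is served at $(x,y)$ exactly when $i_1(x)>i_2(y)$.

Put $f_m(x)=1-3^{-i_m(x)}$. Its increments are positive, decreasing and less than one. We may therefore define independent arrivals $A_m\le N_m$ by
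$$\Pr[x+A_m<N_m]=\varepsilon\big(f_m(x+1)-f_m(x)\big),\qquad0\le x<N_m.$$
Set $c_2=\varepsilon f_1(0)$ and $c_1=\varepsilon f_2(0)$.

For any solution of (1), let $L$ be the largest absolute increment of $V$. The increments of $W$ have magnitude at most $\varepsilon L$, so $L\le1+\varepsilon L$. All increments of $V$ within the buffers are thus $1+O(\varepsilon)$. Consequently,
$$J((x,y),2)-J((x,y),1)=\varepsilon\big(f_1(x)-f_2(y)\big)+O(\varepsilon^2).$$
For small $\varepsilon$, this is nonzero and has the required sign at every state. ∎
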